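\documentclass[a4paper,reqno]{amsart}
\usepackage{amsmath,amssymb,bm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\OO}{\mathcal O}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\y}{\mathbf y}
\newcommand{\Y}{\mathbf Y}
\newcommand{\uu}{\mathbf u}
\newcommand{\vv}{\mathbf v}
\newcommand{\w}{\mathbf w}
\newcommand{\n}{\mathbf n}
\newcommand{\g}{\mathbf g}
\newcommand{\ba}{\mathbf a}
\newcommand{\G}{\mathbf G}
\newcommand{\ph}{\bm\varphi}
\newcommand{\e}{\varepsilon}
\newcommand{\p}{\partial}
\DeclareMathOperator{\curl}{curl}
\DeclareMathOperator{\rot}{rot}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
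\title[Injection and suction of arbitrarily small cost]{Approximate controllability at arbitrarily small cost for 2D-Navier-Stokes equations with slip, injection and suction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the 2D-Navier-Stokes equations in a smooth bounded domain, with a Navier-slip condition and with the normal velocity as the only control. We prove global approximate controllability in the energy space, in any time, by controls of arbitrarily small norm in $L_2(0,T;L_\infty(\Gamma))$. This holds under a bounded Lipschitz multiplicative noise if the control acts on the whole boundary. For the deterministic equations in a simply connected domain, any arc of the boundary suffices. For Lipschitz noise of linear growth, we show that every tangential wall stress can be imitated by injection and suction of arbitrarily small norm. Hence the velocity tracking problem with quadratic cost, posed without a constraint in a stronger norm, has a value independent of the price of the stress, and can fail to have a solution.
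\end{abstract}
\maketitle

\section{Introduction}

This article asks how much injection and suction is needed to steer a viscous incompressible fluid. The fluid occupies a bounded domain $\OO\subset\mathbb R^2$ with boundary $\Gamma\in C^\infty$, and its velocity solves
\begin{equation}\label{NS}
\left\{\begin{array}{ll}
d\y=(\nu\Delta\y-(\y\cdot\nabla)\y-\nabla\pi)\,dt+\G(t,\y)\,d\mathcal W_t,\quad \operatorname{div}\y=0&\text{in }\OO_T,\\[1mm]
\y\cdot\n=a,\qquad [2D(\y)\n+\alpha\y]\cdot\bm\tau=b&\text{on }\Gamma_T,\\[1mm]
\y(0)=\y_0&\text{in }\OO .
\end{array}\right.
\end{equation}
Here $\OO_T=(0,T)\times\OO$, $\Gamma_T=(0,T)\times\Gamma$, $\nu,\alpha>0$, and $D(\y)$ is the symmetric gradient. The outer normal $\n$ and the tangent $\bm\tau$ form a positively oriented frame. The flux $a$, with $\int_\Gamma a=0$, and the stress $b$ are the controls.

Chemetov and Cipriano \cite{CC} studied the cost
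\begin{equation}\label{cost}
J(a,b)=\frac12\,\E\int_{\OO_T}|\y-\y_d|^2+\frac12\,\E\int_{\Gamma_T}\big(\lambda_1|a|^2+\lambda_2|b|^2\big),
\end{equation}
with $\y_d\in L_2(\Omega\times\OO_T)$ and $\lambda_1,\lambda_2>0$, and the problem
\[
(\mathcal P)\qquad\text{minimize }J(a,b)\text{ subject to \eqref{NS}}.
\]
They found a minimizer in any set of controls that is compact in a much stronger norm and obeys a uniform exponential moment bound. This leaves open what the penalty in \eqref{cost} does by itself: which motions are cheap, and which are expensive? We give three answers.
\begin{itemize}
\item \emph{Every final state can be approached at no cost} (Theorem \ref{main}). With $b=0$, any solenoidal initial velocity tangent to $\Gamma$ can be driven arbitrarily close to any other such field, in any time, with $\E\int_0^T\|a\|^2_{L_\infty(\Gamma)}dt$ arbitrarily small. We prove this when $\G$ is bounded and Lipschitz and $a$ acts on all of $\Gamma$. We also prove it for the deterministic equations when $\OO$ is simply connected and $a$ acts on an arbitrary arc.
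\item \emph{The stress is free} (Theorem \ref{free}, Corollary \ref{corP}). For Lipschitz $\G$ of linear growth, the effect of $b$ on the whole trajectory is reproduced, as closely as we wish, by an arbitrarily small change of $a$. So the value of the unconstrained problem $(\mathcal P)$ does not depend on $\lambda_2$, and need not be attained.
\item \emph{The infimum of the cost of exact null control is zero} (Corollary \ref{exact}). This is for the deterministic equations in a simply connected domain, with both controls acting on all of $\Gamma$.
\end{itemize}
The norm of $L_2(0,T;L_\infty(\Gamma))$ is invariant under the Navier-Stokes scaling, so its smallness is not obtained by rescaling a fixed control.

Let us recall the earlier work. The study of $(\mathcal P)$ is continued in \cite{CC2}, and its Dirichlet version is solved in \cite{PNU}, again on a compact set of controls. Global controllability with Navier conditions goes back to Coron \cite{Co}. Small-time global exact controllability was proved in \cite{FI} for controls on the whole boundary, and by Coron, Marbach and Sueur \cite{CMS} for controls on a part of it. Recently Liao, L\"u, Wang and Zhang \cite{LLWZ} obtained it for no-slip walls with a purely normal control. Huang, Liu, Zhang and Zhuo \cite{HLZZ} gave another proof and treated tangential controls in dimension three. These results concern the existence of a control, and the return method on which the theory is built flushes the domain with a large flux. To our knowledge, it has not been shown before that the boundary control can be small.

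The proof chains three boundary layers. First, a short travelling wave in $a$ imitates a stress $b$ at a quadratic cost comparable to the $L_1$-norm in time of $\sup_\Gamma|b|$. Second, weak blowing of size $\kappa t^{-1/2}$ amplifies the momentum of a wall layer, so a stress that is small in this norm imitates any stress. Third, an oscillating stress on an impermeable wall imitates a large flux.

The first effect is the classical steady streaming \cite{HF,Il}. The second is the main new point; it is related to the failure of the boundary point lemma without a Dini condition \cite{Na}. As for the third, tangential oscillations are used to create an effective normal flux in \cite{HLZZ}, through a cubic interaction. We need a version that is stable under noise, and obtain it by stacking small layers in the manner of Hopf's cut-off \cite{Ho}. Enlarging the set of controls by fast oscillations is an idea used for fluids by Agrachev and Sarychev \cite{AS}.

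Section \ref{s2} fixes the setting. Section \ref{s3} proves a stability estimate for the state equation and constructs the first two layers. The third is constructed in Section \ref{s4}, and Section \ref{s5} contains the control results.

\section{General setting}\label{s2}

The substitution $\y(t)=\nu\tilde\y(\nu t)$ allows us to take $\nu=1$. Let $H$ be the space of solenoidal fields in $L_2(\OO)$ with zero normal trace, and let $V=H\cap H^1(\OO)$. We write $(\cdot,\cdot)$ for the product of $L_2(\OO)$ and $\|\cdot\|_p$ for the norm of $L_p(\OO)$. We set
\[
(\vv,\w)_V=2(D\vv,D\w)+\alpha\int_\Gamma\vv\cdot\w,\quad \vv_\tau=\vv\cdot\bm\tau,\quad \cN\vv=[2D(\vv)\n+\alpha\vv]\cdot\bm\tau .
\]
By Korn's inequality, $\|\cdot\|_V$ is equivalent to the $H^1$-norm on $V$.

A field $\mathbf F$ in $\OO$ and a function $b$ on $\Gamma$ act on $\ph\in V$ by $(\mathbf F,\ph)$ and $\int_\Gamma b\,\ph_\tau$. We regard them as elements of $V'$, where gradients vanish. For solenoidal $\vv,\w\in H^1(\OO)$ define $A\vv,L(\vv,\w)\in V'$ by
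\[
\langle A\vv,\ph\rangle=(\vv,\ph)_V,\qquad \langle L(\vv,\w),\ph\rangle=((\vv\cdot\nabla)\w+(\w\cdot\nabla)\vv,\ph).
\]
Integration by parts gives $A\vv=-\Delta\vv+\cN\vv$ for $\vv\in H^2(\OO)$, and
\begin{equation}\label{L1}
\langle L(\vv,\w),\ph\rangle=\int_\Gamma[(\vv\cdot\n)\w_\tau+(\w\cdot\n)\vv_\tau]\ph_\tau-\int_\OO(\vv\otimes\w+\w\otimes\vv):\nabla\ph .
\end{equation}
Let $\vv^\perp=(-v_2,v_1)$. The identity $(\vv\cdot\nabla)\vv=\frac12\nabla|\vv|^2+(\curl\vv)\vv^\perp$ shows that
\begin{equation}\label{L2}
\langle L(\vv,\w),\w\rangle=(\curl\w,\vv^\perp\cdot\w),\qquad\w\in V.
\end{equation}
Thus $\langle L(\w,\w),\w\rangle=0$ and, by Ladyzhenskaya's inequality,
\begin{equation}\label{L3}
|\langle L(\vv,\w),\w\rangle|\leqslant\tfrac14\|\w\|_V^2+C\|\vv\|_4^4\|\w\|_2^2 .
\end{equation}

The process $\mathcal W$ is a finite dimensional Wiener process on a basis $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$ satisfying the usual conditions. The components of $\G$ are measurable maps $[0,T]\times L_2(\OO)\to H$, Lipschitz and of linear growth in $\y$, uniformly in $t$. We always assume $\y_0\in L_4(\Omega,\mathcal F_0;H)$. In the \emph{deterministic case}, $\G=0$ and all data and controls are non-random.

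Let $\mathcal U$ be the space of predictable pairs
\[
a\in L_\infty(\Omega\times(0,T);H^1(\Gamma)),\quad \int_\Gamma a=0,\qquad b\in L_4(\Omega;L_2(\Gamma_T)).
\]
We denote by $\ba$ the gradient of the harmonic function with normal derivative $a$. It is bounded in $H^1(\OO)\cap L_\infty(\OO)$.

\begin{definition}
The state corresponding to $(a,b)\in\mathcal U$ is $\y=\y[a,b]=\uu+\ba$, where $\uu\in L_4(\Omega;C([0,T];H)\cap L_2(0,T;V))$ is adapted and
\begin{equation}\label{state}
d\uu+\big[A\y+\tfrac12L(\y,\y)-b\big]dt=\G(t,\y)\,d\mathcal W_t\quad\text{in }V',\qquad\uu(0)=\y_0 .
\end{equation}
\end{definition}

Since $\ba$ is orthogonal to $H$, this is the variational equation of \cite{CC}. With this lifting no time derivative of the controls appears. The equation for $\uu$ is coercive and locally monotone, and the usual Galerkin argument gives existence and uniqueness; see \cite[Section 3]{CC} and \cite[Chapter 5]{LR}. The same is true if a bounded non-negative function is added to $\alpha$. We compare states by
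\[
\dist(\y,\y')^2=\E\int_0^T\|\y-\y'\|_2^2\,dt+\E\|\uu(T)-\uu'(T)\|_2^2 .
\]

The control region $\Sigma$ is either $\Gamma$ or a non-empty open arc, and $s$ is the arclength. A \emph{short arc} is an open arc whose closure lies in $\Sigma$ and is not a whole component of $\Gamma$. A process is \emph{simple} if it is a finite sum of terms $1_{\Omega_0}f$, where $\Omega_0\in\mathcal F_{t_0}$ and $f$ is deterministic, smooth up to the boundary, and compactly supported in time in $(t_0,T)$. Our controls will belong to
\[
\mathcal A_\Sigma=\{\p_s\phi:\ \phi\text{ is simple and has compact support in }(0,T)\times\Sigma\}.
\]
We use the norms
\[
\|a\|_*^2=\E\int_0^T\|a\|^2_{L_\infty(\Gamma)}dt,\qquad |b|_1=\E\int_0^T\|b\|_{L_\infty(\Gamma)}dt .
\]

A stress is \emph{elementary} if it is a finite sum $\sum_j\sigma_j1_{\Omega_j}\rho_j^2$ of the following kind: $\sigma_j=\pm1$, $\Omega_j\in\mathcal F_{t_j}$, $\rho_j\in C_c^\infty((t_j,t_j')\times I_j)$, the arcs $I_j$ are short, and the sets $\Omega_j\times(t_j,t_j']\times I_j$ are disjoint.

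\begin{lemma}\label{dens}
Every predictable $b\in L_4(\Omega;L_2(\Gamma_T))$ vanishing outside $\Sigma$ is the limit in this space of elementary stresses $b_n$ with $|b_n|_1\leqslant|b|_1$.
\end{lemma}

\begin{proof}
By truncation we may assume that $b$ is bounded and supported in a compact part of $\Sigma$. Average $b$ over the cells of the product of two finite partitions, one into predictable rectangles $\Omega_j\times(t_j,t_j']$ and one into small arcs. Along a suitable refining sequence these averages converge to $b$ in $L_4(\Omega\times\Gamma_T)$, by the martingale convergence theorem. Finally, approximate the indicator of each $(t_j,t_j']\times I_j$ by the square of a test function with values in $[0,1]$. None of these operations increases $|\cdot|_1$.
\end{proof}

In a collar $\{0\leqslant z<z_0\}$ of $\Gamma$ we use the coordinates $(s,z)$, where $z$ is the distance to $\Gamma$. The vectors $\n,\bm\tau$ are extended independently of $z$, and $k(s)$ is the curvature. We fix a smooth cut-off $\chi(z)$, supported in $[0,z_0)$ and equal to $1$ near $0$. We have $d\mathbf x=(1-kz)\,ds\,dz$ and
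\[
\rot\Psi:=(\p_2\Psi,-\p_1\Psi)=\p_z\Psi\,\bm\tau+\frac{\p_s\Psi}{1-kz}\,\n,\qquad
\Delta=\p_z^2-\frac{k\,\p_z}{1-kz}+\Big(\frac{1}{1-kz}\p_s\Big)^2 .
\]
The field $\Y=\rot\Psi$ satisfies $\Y^\perp=\nabla\Psi$ and $\curl\Y=-\Delta\Psi$. On $\Gamma$,
\begin{equation}\label{tr}
\Y\cdot\n=\p_s\Psi,\qquad\cN\Y=\p_s^2\Psi-\p_z^2\Psi+(\alpha-k)\p_z\Psi .
\end{equation}
The next lemma says that a force concentrated near the wall acts as a wall stress.

\begin{lemma}\label{collar}
Let $\mathbf F$ be a smooth field supported in the collar. Put $\cE=\curl\mathbf F$ and $\mu[\cE](s)=\int_0^{z_0}z\,\cE\,(1-kz)\,dz$. Then
\[
\|\mathbf F-\mu[\cE]\|_{V'}\leqslant C\sup_s\int_0^{z_0}z^{3/2}|\cE|\,dz .
\]
\end{lemma}

\begin{proof}
For $\ph\in V$ let $\psi=\int_0^z\ph\cdot\bm\tau\,dz'$. Then $\ph=\rot\psi$ in the collar and $\psi=0$ on $\Gamma$, so $(\mathbf F,\ph)=\int\cE\psi\,d\mathbf x$. It remains to note that
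$|\psi(s,z)-z\ph_\tau(s,0)|\leqslant z^{3/2}\|\p_z\ph(s,\cdot)\|_{L_2(0,z_0)}$.
\end{proof}

Throughout the article, for $\e>0$ and a sign $\sigma=\pm1$, we write
\begin{equation}\label{fast}
Z=\frac z\e,\quad\theta=\frac s\e+\frac{\lambda t}{\e^2},\quad\lambda=-\frac{15\sigma}8,\quad q=\frac{5-3\sigma i}4,\quad\text{so that }q^2=1+i\lambda .
\end{equation}

\section{State equation}\label{s3}

We look for changes of the controls that hardly affect the state. A \emph{corrector} is a simple solenoidal field $\Y$. Adding $\Y$ to a velocity $\vv$, and $\beta$ to the stress, produces the defect
\[
R(\Y,\beta;\vv)=\p_t\Y+A\Y+\tfrac12L(\Y,\Y)+L(\Y,\vv)-\beta\in V' .
\]
Suppose that $\vv$ is smooth and solenoidal, and that $\Y=\rot\Psi$ with $\Psi$ supported in the collar. Then Lemma \ref{collar} gives
\begin{equation}\label{def}
\|R(\Y,\mu[\cE]+\cN\Y;\vv)\|_{V'}\leqslant C\sup_s\int_0^{z_0}z^{3/2}|\cE|\,dz,
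\end{equation}
where
\[
\cE=\cE(\Psi;\vv)=\Delta^2\Psi-\p_t\Delta\Psi-(\vv+\Y)\cdot\nabla\Delta\Psi+\Y\cdot\nabla\curl\vv .
\]

\begin{lemma}\label{stab}
Let $(a,b)\in\mathcal U$ and $\y=\y[a,b]=\uu+\ba$. Let $\Y_n$ be correctors and let $\beta_n\in L_4(\Omega;L_2(\Gamma_T))$ be predictable. Assume that
\begin{itemize}
\item[(H1)] $\Y_n\to0$ in $L_2(\OO_T)$, uniformly on $\Omega$;
\item[(H2)] $|\langle L(\Y_n,\w),\w\rangle|\leqslant\frac14\|\w\|_V^2+f_n(t)\|\w\|_2^2$ for $\w\in V$, where the $f_n\geqslant0$ are deterministic and bounded in $L_1(0,T)$;
\item[(H3)] $R(\Y_n,\beta_n;\ba)\to0$ in $L_4(\Omega;L_2(0,T;V'))$, and $L(\Y_n,\uu)\to0$ in $L_2(\Omega\times(0,T);V')$.
\end{itemize}
Then $\y_n=\y[a+\Y_n\cdot\n,\,b+\beta_n]$ satisfies $\dist(\y_n,\y)\to0$.
\end{lemma}

\begin{proof}
Put $R_n=R(\Y_n,\beta_n;\y)=R(\Y_n,\beta_n;\ba)+L(\Y_n,\uu)$. The process $\w=\y_n-\y-\Y_n$ takes values in $V$, starts from zero and solves
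\begin{equation}\label{weq}
d\w+\big[A\w+L(\y+\Y_n,\w)+\tfrac12L(\w,\w)+R_n\big]dt=[\G(t,\y_n)-\G(t,\y)]\,d\mathcal W_t .
\end{equation}
It\^o's formula, \eqref{L3} and (H2) give, with a local martingale $\mathcal M$,
\[
d\|\w\|_2^2\leqslant\big[(C+2f_n+C\|\y\|_4^4)\|\w\|_2^2+C\|R_n\|_{V'}^2+C\|\Y_n\|_2^2\big]dt+d\mathcal M .
\]
The variable $\xi=\exp(-C\int_0^T\|\y\|_4^4\,dt)$ is almost surely positive and does not depend on $n$. An integrating factor and Fatou's lemma yield
\[
\sup_t\E\,\xi\|\w(t)\|_2^2\leqslant C\,\E\int_0^T\big(\|R_n\|_{V'}^2+\|\Y_n\|_2^2\big)dt\to0 .
\]

To remove the weight, observe that $\w+\uu=\y_n-\ba-\Y_n$ solves an equation of the form \eqref{weq}, with $\ba$ in place of $\y$. Its noise coefficient is $\G(t,\y_n)$ and its initial value is $\y_0$. Its defect is $R(\Y_n,\beta_n;\ba)+A\ba+\frac12L(\ba,\ba)-b$, which is bounded in $L_4(\Omega;L_2(0,T;V'))$. Since $\|\ba\|_4$ is bounded, the integrating factor is now deterministic. The Burkholder-Davis-Gundy and Gronwall inequalities therefore bound $\E\sup_t\|\w+\uu\|_2^4$ uniformly in $n$. Hence, for every $\delta>0$,
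\[
\E\|\w(t)\|_2^2\leqslant\delta^{-1}\E\,\xi\|\w(t)\|_2^2+C\,\mathbb P(\xi<\delta)^{1/2},
\]
and so $\sup_t\E\|\w(t)\|_2^2\to0$. We conclude by (H1) and $\Y_n(T)=0$.
\end{proof}

Taking $\Y_n=0$, we see that for fixed $a$ the state depends continuously on $b\in L_4(\Omega;L_2(\Gamma_T))$. The first layer compensates a stress by a travelling wave.

\begin{lemma}\label{wave}
Let $(a,b)\in\mathcal U$ and let $\beta$ be elementary. There exist $a_\e\in\mathcal A_\Sigma$ such that, as $\e\to0$,
\[
\dist(\y[a+a_\e,b+\beta],\y[a,b])\to0,\qquad\limsup\|a_\e\|_*^2\leqslant\tfrac{15}2|\beta|_1 .
\]
\end{lemma}

\begin{proof}
For each $\omega$ the terms of $\beta$ have disjoint supports, and so will their correctors. It is therefore enough to treat one term $\sigma\rho^2$, omitting its indicator. With the notation \eqref{fast} and $c^2=15/2$, set
\[
f(Z)=\frac{(q^2+1)e^{-Z}-2e^{-qZ}}{q^2-1},\qquad\Psi=\e c\,\rho\chi\re[f(Z)e^{i\theta}],\qquad\Y=\rot\Psi .
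\]
Then $f(0)=1$, $f''(0)=-1$ and $f'(0)=(-3+4\sigma i)/15$. On $\Gamma$ we obtain
\begin{equation}\label{wtr}
a_\e:=\Y\cdot\n=-c\rho\sin\theta+O(\e),\qquad\Y_\tau=-\frac{c\rho}{15}(3\cos\theta+4\sigma\sin\theta).
\end{equation}
This gives the bound on $\|a_\e\|_*$. Also $\|\Y\|_4\leqslant C\e^{1/4}$, which gives (H1).

Call a function on $\Gamma_T$ \emph{oscillating} if, up to a uniform error $O(\e)$, it is a finite sum of terms $g(t,s)e^{ij\theta}$ with $j\neq0$, where $g$ is a test function independent of $\e$. Such a function is $O(\e^r)$ in $H^{-r}(\Gamma)$ for $0\leqslant r\leqslant1$, uniformly in $t$.

The operator $(\p_Z^2-1-i\lambda)(\p_Z^2-1)$ annihilates $f$. So the terms of order $\e^{-3}$ cancel in
\[
\cE=\curl(\p_t\Y-\Delta\Y)=\e^{-2}\re[\cE_1(t,s,Z)e^{i\theta}]+O(\e^{-1}e^{-Z/2}),
\]
where $\cE_1$ and its derivatives are $O(e^{-Z/2})$. Thus $\mu[\cE]$ is oscillating and $\int z^{3/2}|\cE|\,dz\leqslant C\e^{1/2}$. By \eqref{tr} and $f''(0)+f(0)=0$, the function $\cN\Y$ is oscillating too. Lemma \ref{collar} gives $\|\p_t\Y+A\Y\|_{V'}\leqslant C\e^{1/2}$.

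By \eqref{wtr}, $(\Y\cdot\n)\Y_\tau-\sigma\rho^2$ is oscillating. Hence \eqref{L1} gives $\|\frac12L(\Y,\Y)-\sigma\rho^2\|_{V'}\leqslant C\e^{1/2}$. Finally, the traces \eqref{wtr} are oscillating, and multiplication is bounded from $H^{1/2}(\Gamma)\times H^{1/2}(\Gamma)$ to $H^{1/4}(\Gamma)$. So \eqref{L1} also gives $\|L(\Y,\vv)\|_{V'}\leqslant C\e^{1/4}\|\vv\|_{H^1}$. These three bounds imply (H2) and (H3), and Lemma \ref{stab} applies.
\end{proof}

The second layer rests on a property of the heat equation on a half-line. Below, $B$ is a blowing speed, $P(t,0)$ measures the momentum of the layer, and $P_{ZZ}(t,0)$ is the applied stress. A momentum of order one appears although $B$ is small in $L_2$ and the stress is small in $L_1$.

\begin{lemma}\label{oneD}
For small $\kappa>0$ there are smooth functions $B(t)$ and $P(t,Z)$, $Z\geqslant0$, of period $1$ in $t$, with the following properties. Put $Q=P_t+BP_Z-P_{ZZ}$. For $0<t<1$ and $j\geqslant0$, with constants independent of $\kappa$,
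\begin{equation}\label{P1}
|B|\leqslant Ct^{-1/2},\qquad|\p_Z^jP|+|\p_Z^jQ|\leqslant C_jt^{-j/2}e^{-Z/\sqrt t}.
\end{equation}
Moreover
\begin{equation}\label{P2}
\int_0^1\big(B^2+|P_{ZZ}(t,0)|\big)dt\leqslant C\kappa\log\frac1\kappa,\qquad\lim_{\kappa\to0}\int_0^1|Q(t,0)+1|\,dt=0 .
\end{equation}
\end{lemma}

\begin{proof}
\textit{Step 1. A self-similar solution.} Let $K(t,x)=(4\pi t)^{-1/2}e^{-x^2/4t}$. For $\ell\geqslant0$ consider the solution of the heat equation
\[
\Theta_\ell(t,x)=4\kappa\int_\ell^\infty K(t,x+\xi)\,\xi^{2\kappa-1}d\xi .
\]
Scaling and integration by parts give
\[
\Theta_0=t^{\kappa-1/2}F_\kappa(x/\sqrt t),\qquad F_\kappa(X)=-2\int_0^\infty K_x(1,X+\xi)\,\xi^{2\kappa}d\xi .
\]
The last expression is smooth in $(\kappa,X)$ for $\kappa>-1/2$, and $F_0=2K(1,\cdot)$ has a non-degenerate maximum at $0$. By the implicit function theorem there is $c_\kappa=O(\kappa)$ with $F_\kappa'(-c_\kappa)=0$.

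\textit{Step 2. A moving wall.} Define $\ell$ by $\ell^{2\kappa}=\kappa$, so that $\kappa\log\ell^{-2}=\log(1/\kappa)$. Let $\chi_1$ be smooth, equal to $0$ on $[0,1]$ and to $1$ on $[2,\infty)$. Set
\[
p(t)=c_\kappa\sqrt t\,\chi_1(t/\ell^2),\qquad U(t,Z)=\Theta_\ell(t,Z-p(t)),\qquad M=\int_Z^\infty U\,dZ' .
\]
Then $M_t+p'M_Z=M_{ZZ}$. We have $|p'|\leqslant C\kappa t^{-1/2}1_{\{t\geqslant\ell^2\}}$, whence $\int_0^1|p'|^2dt\leqslant C\kappa\log(1/\kappa)$. The bounds
\[
|\p_x^jK|\leqslant C_jt^{-(1+j)/2}e^{-|x|/\sqrt t},\qquad\kappa\int_0^\infty e^{-\xi/(2\sqrt t)}\xi^{2\kappa-1}d\xi\leqslant Ct^\kappa
\]
imply
\begin{equation}\label{U}
|\p_Z^jU|\leqslant C_jt^{\kappa-(1+j)/2}e^{-(Z+\ell/2)/\sqrt t}.
\end{equation}
In particular $M$ vanishes to infinite order at $t=0$, and $\int_0^{2\ell^2}|U_Z(t,0)|\,dt\leqslant C\ell^{2\kappa}$.

For $t\geqslant2\ell^2$ we have $\p_x\Theta_0(t,-p(t))=0$. As $|K_x|\leqslant C|x|t^{-3/2}$, it follows that
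\[
|U_Z(t,0)|=4\kappa\Big|\int_0^\ell K_x(t,\xi-p(t))\,\xi^{2\kappa-1}d\xi\Big|\leqslant C\ell^{2\kappa}\big(\ell t^{-3/2}+\kappa t^{-1}\big).
\]
Altogether $\int_0^1|U_Z(t,0)|\,dt\leqslant C\kappa\log(1/\kappa)$.

The non-negative function $\Theta_0-\Theta_\ell$ has mass $2\kappa$. Therefore, for fixed $t\in(0,1]$ and $\kappa\to0$, dominated convergence gives
\[
M(t,0)=t^\kappa\int_{-c_\kappa}^\infty F_\kappa\,dX+O(\kappa)\to\int_0^\infty F_0\,dX=1 .
\]

\textit{Step 3. Periodic extension.} Take a smooth $\zeta$ with $|\zeta'|\leqslant C$, equal to $1-t$ on $[0,1-2\kappa]$ and to $0$ on $[1-\kappa,1]$. Let $P=\zeta M$. Let $B$ be $p'$ times a cut-off that equals $1$ on $[0,1-\kappa]$ and vanishes near $1$. Both extend smoothly and periodically, and $Q=\zeta'M$. Now \eqref{P1} and \eqref{P2} follow from Step 2.
\end{proof}

\begin{lemma}\label{amp}
Let $(a,b)\in\mathcal U$, $\Omega_0\in\mathcal F_{t_0}$ and $\beta\in C_c^\infty((t_0,T)\times I)$, where $I$ is a short arc. There exist $a_\e\in\mathcal A_\Sigma$ and bounded predictable $\beta_\e$, vanishing outside $I$, such that as $\e\to0$
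\[
\dist(\y[a+a_\e,b+\beta_\e],\y[a,b])+\|a_\e\|_*+|\beta_\e-1_{\Omega_0}\beta|_1\to0 .
\]
\end{lemma}

\begin{proof}
We omit the factor $1_{\Omega_0}$, which multiplies the corrector and $\beta_\e$.

\textit{Step 1. The corrector.} Apply Lemma \ref{oneD} with $\kappa=\e^3$. Let $\vartheta$ be the fractional part of $t/\e^2+\vartheta_0$. The shift $\vartheta_0\in[0,1]$ is chosen in Step 3, and all constants are independent of it. The thickness of the layer is $h=\e\sqrt\vartheta$, and $\int_0^Th^{-1}dt\leqslant C/\e$.

Choose $\phi_0\in C_c^\infty(\Sigma)$ with $\p_s\phi_0=-1$ on $I$. Let $\g$ be the harmonic gradient with $\g\cdot\n=\p_s\phi_0$. For $s\in I$,
\begin{equation}\label{gn}
\g\cdot\nabla=(1+O(z))\,\p_z+O(1)\,\p_s .
\end{equation}
Let $\chi_2\in C_c^\infty(t_0,T)$ equal $1$ on the time support of $\beta$. Define
\[
v=\e^{-1}B(\vartheta)\chi_2(t),\quad\Psi=\e^2\beta\chi P(\vartheta,Z),\quad\Y^0=\rot\Psi,\quad\Y=\Y^0+v\g .
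\]
By \eqref{P1} and the equation $P_t=Q-BP_Z+P_{ZZ}$,
\begin{equation}\label{Psi}
|v|\leqslant Ch^{-1},\qquad|\p_t^l\p_s^i\p_z^j\Psi|\leqslant C_{ij}\,\e^2h^{-j-2l}e^{-z/h}\quad(l=0,1).
\end{equation}
By \eqref{P2}, $\int_0^Tv^2dt\leqslant C\e\log(1/\e)$. Hence $a_\e=\Y\cdot\n\in\mathcal A_\Sigma$ satisfies $\|a_\e\|_*\to0$.

\textit{Step 2. The stress.} The operator $\Delta-\p_z^2$ contains at most one derivative in $z$, and $\curl\g=0$. So \eqref{gn} and \eqref{Psi} give
\begin{align*}
\cE:=\cE(\Psi;v\g)&=-\p_z^2(\p_t+v\p_z-\p_z^2)\Psi+O(\e^2h^{-3}e^{-z/(2h)})\\
&=-\beta\,\p_z^2\big(\chi Q(\vartheta,Z)\big)+O(\e^2h^{-3}e^{-z/(2h)}).
\end{align*}
Using $\int_0^{z_0}z\,\p_z^2(\chi Q)\,dz=Q(\vartheta,0)$, the inequality $h\leqslant\e^2/h$ and \eqref{tr}, we find
\begin{gather}
\mu[\cE]=-\beta Q(\vartheta,0)+O(\e^2/h),\qquad\cN\Y^0=-\beta P_{ZZ}(\vartheta,0)+O(\e^2/h),\notag\\
\int_0^{z_0}z^{3/2}|\cE|\,dz\leqslant C(h^{1/2}+\e^2h^{-1/2}).\label{res}
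\end{gather}
We define
\[
\beta_\e=\mu[\cE]+\cN\Y^0+a\Y^0_\tau .
\]
The given control $a$ is bounded, so the last term is also $O(\e^2/h)$. Since $\int_0^T\e^2h^{-1}dt\leqslant C\e$, \eqref{P2} yields $|\beta_\e-\beta|_1\to0$.

\textit{Step 3. The hypotheses of Lemma \ref{stab}.} Put $r_\e(\vartheta)=\e^2h^{-1/2}+\e^{-1}|B(\vartheta)|$. Then $\int_0^1r_\e^2\,d\vartheta\to0$ and $\|\Y\|_2\leqslant Cr_\e$, which proves (H1).

By \eqref{Psi}, $|\nabla\Psi\cdot\w|\leqslant C\e^2(|\w|+|\w\cdot\n|/z)$. For $\w\in V$, formula \eqref{L2} and Hardy's inequality for $\w\cdot\n$ give
\[
|\langle L(\Y,\w),\w\rangle|\leqslant C\e^2\|\w\|_V^2+C|v|\,\|\w\|_V\|\w\|_2 .
\]
This proves (H2), with $f_\e=Cv^2$.

Let $\vv\in H^1(\OO)$ be solenoidal. The trace inequality on the curves $z=\mathrm{const}$ gives $\|\,|\Y^0||\vv|\,\|_2\leqslant C\e^2h^{-1/2}\|\vv\|_{H^1}$. Also $\Y^0\cdot\n=O(\e^2)$. Hence \eqref{L1} implies
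\begin{equation}\label{LY}
\|L(\Y,\vv)-(\vv\cdot\n)\Y^0_\tau\|_{V'}\leqslant Cr_\e\|\vv\|_{H^1}.
\end{equation}
Since $\p_t(v\g)$ and $(\g\cdot\nabla)\g$ are gradients,
\[
R(\Y,\beta_\e;\ba)=R(\Y^0,\mu[\cE]+\cN\Y^0;v\g)+vA\g+\big[L(\Y,\ba)-a\Y^0_\tau\big].
\]
By \eqref{def}, \eqref{res} and \eqref{LY}, this tends to zero in $L_2(0,T;V')$, uniformly on $\Omega$. Finally, averaging over $\vartheta_0$ shows that there is a deterministic shift for which
\[
\int_0^Tr_\e^2\,\E\|\uu\|_V^2\,dt\leqslant\int_0^1r_\e^2\,d\vartheta\cdot\E\int_0^T\|\uu\|_V^2\,dt\to0 .
\]
As $\uu\cdot\n=0$, \eqref{LY} completes the proof of (H3).
\end{proof}

\begin{theorem}\label{free}
Let $(a,b)\in\mathcal U$, with $b=0$ outside $\Sigma$. There exist $a_n\in\mathcal A_\Sigma$ such that
\[
\|a_n\|_*\to0\qquad\text{and}\qquad\dist(\y[a+a_n,0],\y[a,b])\to0 .
\]
\end{theorem}

\begin{proof}
Fix $\eta>0$. We change the controls four times, each time moving the state by less than $\eta$. Each change is made after the previous ones have been fixed.

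First, by Lemmas \ref{dens} and \ref{stab}, replace $b$ by an elementary stress $\sum_j\sigma_j1_{\Omega_j}\rho_j^2$. Second, apply Lemma \ref{amp} successively to its terms, with $\Omega_0=\Omega_j$ and $\beta=-\sigma_j\rho_j^2$. This leads to controls $(a+a',b')$, where $a'\in\mathcal A_\Sigma$, $b'=0$ outside $\Sigma$, and $\|a'\|_*+|b'|_1<\eta$. Third, replace $b'$ by an elementary stress $b''$ with $|b''|_1<\eta$. Fourth, apply Lemma \ref{wave} with $\beta=-b''$. We arrive at $(a+a'+a'',0)$, with $a''\in\mathcal A_\Sigma$ and $\|a''\|_*^2<8\eta$.
\end{proof}

\section{Flows along an impermeable wall}\label{s4}

In this section we close the streamlines of a flow that crosses $\Sigma$, by means of thin jets along the wall. We begin with the profile of one jet.

On the half-cylinder $(\theta,Z)\in(\mathbb R/2\pi\mathbb Z)\times(0,\infty)$ let $X^m_\gamma=e^{-\gamma Z}H^m$, where $\gamma\in\{\frac14,\frac12\}$, and let $X_\gamma^\infty=\bigcap_mX^m_\gamma$. Put $\Delta_0=\p_\theta^2+\p_Z^2$ and, with $\lambda$ as in \eqref{fast},
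\[
\mathcal L=(\Delta_0-\lambda\p_\theta)\Delta_0,\qquad\cQ(\Phi,\Phi')=\Phi_Z\,\Delta_0\Phi'_\theta-\Phi_\theta\,\Delta_0\Phi'_Z .
\]
For $m\geqslant5$, the map $\cQ$ is bounded from $X^m_\gamma\times X^m_\gamma$ to $X^{m-3}_\gamma$.

\begin{lemma}\label{cell}
Let $\sigma=\pm1$. There exist $\rho_0>0$ and a smooth curve $[-\rho_0,\rho_0]\ni\rho\mapsto\Phi^\rho\in X^\infty_{1/2}$ with
\[
\Phi^0=0,\qquad\mathcal L\Phi^\rho=\cQ(\Phi^\rho,\Phi^\rho),\qquad\Phi^\rho|_{Z=0}=-\sigma\rho^2 .
\]
Moreover, for $F\in X^\infty_{1/4}$ the equation
\begin{equation}\label{lin}
\mathcal L\Phi_1-\cQ(\Phi^\rho,\Phi_1)-\cQ(\Phi_1,\Phi^\rho)=F
\end{equation}
has a solution $\Phi_1\in X^\infty_{1/4}$ that is constant on $Z=0$, linear in $F$, and smooth in $(\rho,F)$.
\end{lemma}

\begin{proof}
We first construct a bounded right inverse $\mathcal S:X_\gamma^{m-4}\to X_\gamma^m$ of $\mathcal L$. On functions independent of $\theta$, we integrate four times from $Z=\infty$. On functions with zero mean in $\theta$, we invert the two factors of $\mathcal L$ with homogeneous Dirichlet conditions. This is possible because, after conjugation by $e^{\gamma Z}$, minus each factor has the quadratic form $\|\nabla f\|^2-\gamma^2\|f\|^2\geqslant\frac34\|\nabla f\|^2$. Every function in the range of $\mathcal S$ is constant on $Z=0$.

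Let $f_*=e^{-Z}-e^{-qZ}$ and $\Phi_*=\re[f_*e^{i\theta}]$. Then $\mathcal L\Phi_*=0$ and $\Phi_*|_{Z=0}=0$. For small $r$, the implicit function theorem in $X^5_{1/2}$ solves
\[
\Phi=r\Phi_*+\mathcal S\cQ(\Phi,\Phi).
\]
As $\mathcal S\cQ$ gains one derivative, $\Phi$ is a smooth function of $r$ in every $X^m_{1/2}$. Denote the mean in $\theta$ by $\langle\cdot\rangle$. Integration by parts gives $\langle\cQ(\Phi,\Phi)\rangle=-\p_Z^2\langle\Phi_\theta\Phi_Z\rangle$. Hence $\p_Z^2\langle\Phi\rangle=-\langle\Phi_\theta\Phi_Z\rangle$, and
\[
\Phi|_{Z=0}=-\int_0^\infty Z\langle\Phi_\theta\Phi_Z\rangle\,dZ=-\frac{r^2}2\int_0^\infty Z\im(\overline{f_*}f_*')\,dZ+O(r^3).
\]
The last integral equals
\[
\im\frac{q-1}{(q+1)^2}-\frac{\im q}{4(\re q)^2}=-\frac{2\sigma}{25}+\frac{3\sigma}{25}=\frac\sigma{25}.
\]
So $\Phi|_{Z=0}=-\sigma r^2c(r)$, with $c$ smooth and $c(0)=1/50$. We take $\rho=r\sqrt{c(r)}$ as the parameter.

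For \eqref{lin}, we solve $\Phi_1=\mathcal S[F+\cQ(\Phi^\rho,\Phi_1)+\cQ(\Phi_1,\Phi^\rho)]$ by a Neumann series in $X^5_{1/4}$, decreasing $\rho_0$ if necessary. Regularity follows as before.
\end{proof}

One jet carries only a small flux. A large flux is carried by many jets of very different thicknesses.

\begin{lemma}\label{jets}
Let $\vv$ be smooth and solenoidal on $[t_0,T]\times\overline\OO$, let $\phi\in C_c^\infty((t_0,T)\times\Sigma)$ and let $\eta>0$. There exist $\e>0$, $\beta\in C_c^\infty((t_0,T)\times\Sigma)$ and $\Psi\in C_c^\infty((t_0,T)\times\Sigma\times[0,z_0))$ such that $\Y=\rot\Psi$ satisfies
\[
\Y\cdot\n=-\p_s\phi\ \text{ on }\Gamma,\qquad|\Y|\leqslant\frac\eta{z+\e},\qquad\sup_t\|R(\Y,\beta;\vv)\|_{V'}\leqslant\eta .
\]
\end{lemma}

\begin{proof}
\textit{Step 1. One jet.} Suppose that $\phi=\sigma\rho^2$, where $\rho\in C_c^\infty((t_0,T)\times I)$, $I$ is short and $|\rho|\leqslant\rho_0$. Insert $\chi\Phi^{\rho(t,s)}(\theta,Z)$ into $\cE(\cdot\,;\vv)$, and expand $\vv$ and $(1-kz)^{-1}$ in $z=\e Z$. The coefficient of $\e^{-4}$ is $\mathcal L\Phi^\rho-\cQ(\Phi^\rho,\Phi^\rho)=0$. We are left with
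\[
-\e^{-3}F(t,s,\theta,Z)+O(\e^{-2}e^{-Z/8}).
\]
Here $F$ is a finite sum of terms that are linear or quadratic in derivatives of $\Phi^{\rho(t,s)}$, with coefficients smooth in $(t,s)$ and affine in $Z$. So $F$ is a smooth function of $(t,s)$ with values in $X^\infty_{1/4}$, and it vanishes outside the support of $\rho$.

Let $\Phi_1$ solve \eqref{lin}, and let $\phi_1(t,s)$ be its value on $Z=0$. Set
\[
\Psi=\chi\,(\Phi^\rho+\e\Phi_1-\e\phi_1),\qquad\text{so that }\Psi|_\Gamma=-\sigma\rho^2 .
\]
The term $\e\Phi_1$ cancels $\e^{-3}F$. The term $\e\chi\phi_1$ is $O(\e)$ together with all its derivatives. Therefore $\cE=\cE(\Psi;\vv)=O(\e^{-2}e^{-Z/8}+\e)$. Taking $\beta=\mu[\cE]+\cN\Y$ and using \eqref{def}, we get
\begin{equation}\label{one}
\|R(\Y,\beta;\vv)\|_{V'}\leqslant C\e^{1/2},\qquad|\Y|\leqslant\big(C_*\e^{-1}\sup|\rho|+C\big)e^{-Z/4}+C\e .
\end{equation}
The constant $C$ depends on $\vv$ and $\rho$, whereas $C_*$ depends only on $\OO$.

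\textit{Step 2. Superposition.} Fix $\rho_*\in(0,\rho_0]$. We can write $\phi=\sum_{j=1}^N\sigma_j\rho_j^2$, with $\rho_j$ as in Step 1 and $|\rho_j|\leqslant\rho_*$. Indeed, after a partition of unity, take a test function $\psi$ equal to $1$ on the support of $\phi$. Then $4\phi=(\psi+\phi)^2-(\psi-\phi)^2$, and each square splits into many equal small squares.

Construct $(\Y_j,\beta_j)$ successively by Step 1, with thickness $\e_j$ and background $\vv_j=\vv+\Y_1+\dots+\Y_{j-1}$. For $\Y=\sum\Y_j$ and $\beta=\sum\beta_j$ we have
\[
R(\Y,\beta;\vv)=\sum_jR(\Y_j,\beta_j;\vv_j).
\]
By \eqref{one}, we may choose $\e_j\leqslant\e_{j-1}/2$, with $\e_0=1$, so small that the $j$th defect is at most $\eta/N$ and
\[
|\Y_j|\leqslant2C_*\rho_*\e_j^{-1}e^{-z/(4\e_j)}+\rho_*/N .
\]
The thicknesses decrease geometrically, so $\sum_j\e_j^{-1}e^{-z/(4\e_j)}$ is bounded by an absolute constant times $\min(z^{-1},\e_N^{-1})$. Thus $|\Y|\leqslant C_{**}\rho_*/(z+\e_N)$, where $C_{**}$ depends only on $\OO$. It remains to take $\rho_*\leqslant\eta/C_{**}$ at the outset, and $\e=\e_N$.
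\end{proof}

\section{Solution to the control problem}\label{s5}

We can now prove the main result. Let $\mathcal F_{T-}$ be generated by the $\mathcal F_t$ with $t<T$. It equals $\mathcal F_T$ when the filtration is generated by $\mathcal F_0$ and $\mathcal W$.

\begin{theorem}\label{main}
Let $T>0$, $\y_0\in L_4(\Omega,\mathcal F_0;H)$ and $\y_1\in L_2(\Omega,\mathcal F_{T-};H)$. Assume one of the following:
\begin{itemize}
\item[(i)] $\Sigma=\Gamma$ and $\sup_{t,\y}\|\G(t,\y)\|_2<\infty$;
\item[(ii)] the problem is deterministic, $\OO$ is simply connected, and $\Sigma$ is any non-empty open arc.
\end{itemize}
Then for every $\eta>0$ there exists $a\in\mathcal A_\Sigma$ such that
\[
\E\int_0^T\|a\|^2_{L_\infty(\Gamma)}dt+\E\|\y[a,0](T)-\y_1\|_2^2<\eta .
\]
\end{theorem}

\begin{proof}
By Theorem \ref{free}, it suffices to make $\E\|\y[0,b](T)-\y_1\|_2^2$ arbitrarily small with $(0,b)\in\mathcal U$ and $b=0$ outside $\Sigma$. The size of $b$ is irrelevant. Let $\y^f=\y[0,0]$ be the free flow.

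\textit{Step 1. Tracking a reference field.} Let $t_0<T$. Let $\bar\y$ be a smooth solenoidal field on $[t_0,T]\times\overline\OO$ with $\bar\y\cdot\n=\p_s\phi$ for some $\phi\in C_c^\infty((t_0,T)\times\Sigma)$. Let $\bar b\in L_2((t_0,T)\times\Sigma)$. We allow $(\bar\y,\bar b)$ to be an $\mathcal F_{t_0}$-measurable random variable with finitely many values. Put
\[
\bar R=\p_t\bar\y+A\bar\y+\tfrac12L(\bar\y,\bar\y)-\bar b,\qquad N=\int_{t_0}^T\max_\Omega\,\min\big(\|\nabla\bar\y\|_\infty,\|\bar\y\|_4^4\big)dt .
\]
Apply Lemma \ref{jets} to each value of $\bar\y$, with a small tolerance $\eta'$. This gives $\Y$, $\beta$, and a common $\e$, namely the least of the finitely many thicknesses. Let $\Lambda=\e^{-1}+\sup|\bar\y|$.

We take $a=0$ throughout, and $b=0$ before $t_0$. After $t_0$ we use the feedback
\[
b=\bar b+\beta-\Lambda1_\Sigma\w_\tau,\qquad\w=\y-\bar\y-\Y\in V .
\]
This is the state equation with friction coefficient $\alpha+\Lambda1_\Sigma$ and a given stress. It has a unique solution $\y$, and the resulting pair $(0,b)$ belongs to $\mathcal U$. It\^o's formula gives
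\begin{align*}
d\|\w\|_2^2+2\Big[\|\w\|_V^2+\Lambda\int_\Sigma|\w|^2&+\langle L(\bar\y+\Y,\w)+\bar R+R(\Y,\beta;\bar\y),\w\rangle\Big]dt\\
&=\|\G(t,\y)\|_2^2\,dt+d\mathcal M .
\end{align*}
We use Hardy's inequality in the form
\[
\int_0^{z_0}\frac{f^2}{(z+\e)^2}\,dz\leqslant\frac2\e f(0)^2+4\int_0^{z_0}|f'|^2dz .
\]
Together with \eqref{L2}, it shows that
\[
|\langle L(\Y,\w),\w\rangle|\leqslant\tfrac14\|\w\|_V^2+\e^{-1}\int_\Sigma|\w|^2
\]
once $\eta'$ is below a constant depending only on $\OO$ and $\alpha$. The term $|\langle L(\bar\y,\w),\w\rangle|$ is bounded both by \eqref{L3} and by $\|\nabla\bar\y\|_\infty\|\w\|_2^2+\sup|\bar\y|\int_\Sigma|\w|^2$. Since $\Y$ vanishes at $t_0$ and $T$, Gronwall's lemma yields
\begin{equation}\label{track}
\begin{split}
\E\|\y(T)-\bar\y(T)\|_2^2\leqslant e^{CN}\Big(&\E\|\y^f(t_0)-\bar\y(t_0)\|_2^2\\
&+C\,\E\int_{t_0}^T\big(\|\bar R\|_{V'}^2+\eta'^2+\|\G(t,\y)\|_2^2\big)dt\Big),
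\end{split}
\end{equation}
where $C$ depends only on $\OO$ and $\alpha$.

\textit{Step 2. Case} (i). Choose $t_*<T$ and $\mathcal F_{t_*}$-measurable variables $\vv_0,\vv_1$, each taking finitely many values among the solenoidal fields of class $C_c^\infty(\OO)$, such that
\[
\E\|\vv_1-\y_1\|_2^2\leqslant\eta,\qquad\E\|\vv_0-\y^f(t)\|_2^2\leqslant\eta\quad\text{for }t\in[t_*,T].
\]
Extend them by zero, fix a vector $X_1$ longer than the diameter of $\OO$, and let $\vv=\vv_0+\vv_1(\cdot-X_1)$. For $t_0\in(t_*,T)$ take a smooth path $X(t)$, equal to $0$ near $t_0$ and to $X_1$ near $T$. Set
\[
\bar\y(t,\mathbf x)=\vv(\mathbf x+X(t))-X'(t),\qquad\bar b=\cN\bar\y .
\]
In $\overline\OO$, the field $\bar\y$ equals $\vv_0$ near $t_0$ and $\vv_1$ near $T$. It is solenoidal in the whole plane, so its flux through each component of $\Gamma$ is zero. Hence $\bar\y\cdot\n$ has the form required in Step 1.

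Since $X''(t)$ is a gradient, $\bar R$ is the translate by $X(t)$ of $(\vv\cdot\nabla)\vv-\Delta\vv$. Thus $\|\bar R\|_{V'}$ and $\|\nabla\bar\y\|_\infty$ are bounded independently of $t_0$. As $\G$ is bounded, \eqref{track} gives $\E\|\y(T)-\vv_1\|_2^2\leqslant2\eta$ for $t_0$ close to $T$. Since $\eta$ is arbitrary, this proves case (i).

\textit{Step 3. Case} (ii). Fix a short arc $I$. We use the following result of \cite[Definition 1, Theorem 1 and Section 5]{CMS}. Enlarge $\OO$ across $I$ to a smooth domain. A controlled trajectory is the restriction to $\OO$ of a Leray solution in the larger domain, with homogeneous Navier-slip conditions, a force continuous in time with values in $H^1$, and a smooth divergence. The force and the divergence are supported outside $\overline\OO$. Then, in any time, any element of $H$ can be joined by a controlled trajectory to the endpoint of any smooth trajectory.

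Approximate $\y_1$ by a solenoidal test field and extend it by zero. Its free evolution in the larger domain is smooth for positive times, and stays close to $\y_1$ for a short time. So there are $t_*<T$ and a controlled trajectory $\y^*$ on $[t_*,T]$ with
\[
\y^*(t_*)=\y^f(t_*),\qquad\|\y^*(T)-\y_1\|_2\leqslant\eta .
\]
By two-dimensional regularity, $\y^*$ is continuous in $L_2(\OO)$ and belongs to $L_4((t_*,T)\times\OO)$. For every $t_0>t_*$ it also belongs to
\[
W(t_0)=L_2(t_0,T;H^2(\OO))\cap H^1(t_0,T;L_2(\OO))\subset C([t_0,T];H^1(\OO)).
\]
The traces $a^*=\y^*\cdot\n$ and $\bar b=\cN\y^*$ vanish outside $\overline I$. As $a^*$ has zero mean, it has a primitive in $s$ supported in $\overline I$.

Write $\y^*=\uu^*+\ba^*$, where $\uu^*$ is the projection of $\y^*$ on $H$. Choose smooth $V$-valued fields $\uu_n\to\uu^*$ in $W(t_0)$. Choose $\phi_n\in C_c^\infty((t_0,T)\times\Sigma)$ with $a_n=\p_s\phi_n\to a^*$ in $L_4(t_0,T;H^{1/2}(\Gamma))$. Then $\bar\y_n=\uu_n+\ba_n$ tends to $\y^*$ in $L_4(t_0,T;H^1(\OO))$. Since $\p_t\ba_n$ is a gradient, the corresponding defects $\bar R_n$ tend to zero in $L_2(t_0,T;V')$. At the times $t_0$ and $T$ we have $\bar\y_n=\uu_n\to\uu^*$.

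As $n\to\infty$ and $\eta'\to0$, the upper limit of the right-hand side of \eqref{track} is therefore at most
\[
\exp\Big(C\int_{t_*}^T\|\y^*\|_4^4\,dt\Big)\,\|\y^f(t_0)-\uu^*(t_0)\|_2^2 .
\]
This tends to zero as $t_0\to t_*$. Since $\|\uu^*(T)-\y_1\|_2\leqslant\eta$, case (ii) follows.
\end{proof}

If a small stress is also allowed, the fluid can be brought exactly to rest.

\begin{corollary}\label{exact}
Consider the deterministic case, with $\OO$ simply connected and $\Sigma=\Gamma$. For all $\y_0\in H$ and $T,\eta>0$ there exists $(a,b)\in\mathcal U$, with $a\in\mathcal A_\Gamma$, such that
\[
\y[a,b](T)=0,\qquad\int_0^T\big(\|a\|^2_{L_\infty(\Gamma)}+\|b\|^2_{L_\infty(\Gamma)}\big)dt<\eta .
\]
\end{corollary}

\begin{proof}
Let $\delta\in(0,1)$. By Theorem \ref{main} we reach $\|\y(T/2)\|_2\leqslant\delta$ at a cost below $\eta/2$. The free evolution then gives $\|\y(t_1)\|_{H^2}\leqslant C\delta$ at $t_1=3T/4$. We finish with a standard local argument, keeping $a=0$.

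Let $\mathcal K$ be the unit ball of vector fields in $L_\infty((t_1,T)\times\OO)$, with the topology of $L_2$. For $\vv\in\mathcal K$ consider the functions $\zeta$ on $(t_1,T)\times\OO$ such that
\[
\p_t\zeta-\Delta\zeta+\vv\cdot\nabla\zeta=0,\quad\zeta(t_1)=\curl\y(t_1),\quad\zeta(T)=0,\quad\|\zeta\|_{W(t_1)}\leqslant C_1\delta .
\]
Such functions exist, with $C_1$ independent of $\vv$ and $\delta$. Indeed, the Dirichlet heat equation with a bounded drift is null controllable from any open set, with a cost depending on the drift only through its supremum \cite{DFGZ}. We apply this in a disc containing $\overline\OO$, with drift $1_\OO\vv$, an $H^1_0$ extension of $\curl\y(t_1)$, and a control supported outside $\overline\OO$.

Let $\mathcal T(\vv)$ be the set of $V$-valued fields whose curl is such a $\zeta$. These fields are $O(\delta)$ in $L_2(t_1,T;H^3)\cap H^1(t_1,T;H^1)$. So for small $\delta$, the sets $\mathcal T(\vv)$ are non-empty, convex and contained in a fixed compact subset of $\mathcal K$. The graph of $\mathcal T$ is closed, and Kakutani's theorem gives a fixed point. As $\OO$ is simply connected, this fixed point solves the Navier-Stokes equations and joins $\y(t_1)$ to $0$. Its stress $b=\cN\y$ is $O(\delta)$ in $L_2(t_1,T;L_\infty(\Gamma))$.
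\end{proof}

A single small control can make the trajectory blow up.

\begin{corollary}
Consider the deterministic case, under either assumption of Theorem \ref{main}. For all $\y_0\in H$ and $\eta>0$ there exists $a\in C^\infty([0,T)\times\Gamma)$, vanishing outside $\Sigma$ and with $\|a\|_*<\eta$, such that the solution on $[0,T)$ with $b=0$ accumulates at every point of $H$ as $t\to T$. In particular its energy is unbounded.
\end{corollary}

\begin{proof}
Let $0=t_0<t_1<\dots\to T$ and let $(\vv_j)$ be dense in $H$. On $(t_{j-1},t_j)$ use Theorem \ref{main} to reach $\|\y(t_j)-\vv_j\|_2<2^{-j}$, with a control of norm below $2^{-j}\eta$.
\end{proof}

We return to the stochastic problem $(\mathcal P)$. Here $\G$ need not be bounded. Let $J_0$ be the functional \eqref{cost} with $\lambda_2=0$.

\begin{corollary}\label{corP}
\textup{(a)} For every $\y_d$ and all $\lambda_1,\lambda_2>0$,
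\[
\inf_{\mathcal U}J=\inf_{(a,0)\in\mathcal U}J=\inf_{\mathcal U}J_0 .
\]
Any minimizer of $J$ on $\mathcal U$ has $b=0$ and also minimizes $J_0$.

\textup{(b)} If $\y_d=\y[0,b]$ for some $(0,b)\in\mathcal U$ with $b\neq0$, then $J$ has infimum zero on $\mathcal A_\Gamma\times\{0\}$, and has no minimizer on $\mathcal U$.
\end{corollary}

\begin{proof}
For $(a,b)\in\mathcal U$, Theorem \ref{free} with $\Sigma=\Gamma$ gives $J(a+a_n,0)\to J_0(a,b)$. Moreover $J_0(a,b)\leqslant J(a,b)$, with strict inequality if $b\neq0$. This proves (a), and shows that the infimum in (b) is zero.

A minimizer in (b) would have zero cost, so it would be $(0,0)$, and $\y[0,0]=\y[0,b]$. By \eqref{state}, $b$ would vanish in $V'$. Testing with $\rot(z\chi g)$, $g\in C^\infty(\Gamma)$, gives $b=0$, a contradiction.
\end{proof}

\section{Conclusion and discussion}

Under the assumptions of Theorem \ref{main}, a quadratic penalty on injection and suction places no restriction on the states that can be approached. The effect is nonlinear: for the Stokes system, each Fourier coefficient of $\uu(T)$ is a continuous function of $a\in L_2(\Gamma_T)$. A small norm does not mean small mechanical work, because the fluid that crosses the wall has a very large tangential speed.

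Each control in $\mathcal A_\Gamma$ has the regularity required in \cite{CC} and finite exponential moments. Corollary \ref{corP} therefore shows that the restrictions on the admissible set in \cite{CC} cannot all be dropped, nor replaced by a bound in the norm that appears in the cost. It does not decide whether compactness could be weakened to boundedness in the stronger norm.

We have not treated unbounded noise in Theorem \ref{main}, noise combined with control on an arc, or exact controllability with $b=0$. Lemma \ref{oneD} uses in an essential way that $t^{-1/2}$ just fails to be square integrable. Our method therefore leaves open whether the controls can be small in $L_p(\Gamma_T)$ for some $p>2$.

\end{document}
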